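# A short proof of the average performance bound for the total-value greedy knapsack heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the lower bound of Kohli, Krishnamurti and Mirchandani on the expected performance ratio of the total-value greedy heuristic for the integer knapsack problem. The bound applies when each step of the heuristic agrees with an optimal solution with probability at least $p$, given that the step is reached and that all earlier steps agreed. The proof uses one function of the remaining capacity, which controls both the gain and the possible loss at a step, and which falls by a factor of at least three from each step to the next.

*Keywords:* Integer knapsack; Greedy heuristics; Average performance; Potential function

## 1. Introduction

In the integer knapsack problem, any number of units of each of $n$ items may be packed, and the aim is to obtain the largest value within a weight limit. The problem is NP-hard, and two greedy heuristics for it have received particular attention. Both repeatedly choose an item and pack as many units of it as possible. The density-ordered heuristic chooses by value per unit weight, and has worst-case performance ratio $1/2$ [1]. The total-value heuristic chooses by the combined value of the units that fit. Kohli and Krishnamurti [5] showed that its worst-case ratio is $1/H=0.5913\ldots$, where

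$$H=\sum_{i\ge1}\frac1{h(i)}=1+\frac12+\frac16+\frac1{42}+\cdots,\qquad h(1)=1,\quad h(i+1)=h(i)\,(h(i)+1).$$

The same constant occurs in Lee and Lee's analysis of harmonic bin packing [7] (see also [8]) and in the online unbounded knapsack problem with removal [3].

Kohli, Krishnamurti and Mirchandani [6] studied the average performance of both heuristics in a model that originates in [4]. The model prescribes no distribution for the weights and values. Its only parameter is a lower bound $p$ on the conditional probability that a step agrees with an optimal solution. The main result of [6] (Theorems 6 and 7 there) bounds the performance ratio of the total-value heuristic when its first $s$ steps agree, and hence bounds its expected ratio. That proof, the only one we know, quotes the worst-case theorem of [5] and uses four further lemmas. It then separates two kinds of run and divides the second into four subcases, one of which is divided again, carrying a multiplier for each step throughout.

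To see the source of the difficulty, take capacity 19 and two items, with weights 10 and 9 and values 21 and 10. The heuristic gains 21 and then 10. The bound is what one would get if each gain were at least three times the next, and here that is false. We therefore replace the gain by a possibly smaller quantity. Let $M(c)$ be the largest value obtainable from a single item in capacity $c$, and put

$$L(c)=\min\{M(c),\ M(2c)/3\}.$$

In the example, $L(19)=21$ and $L(9)=7$. We show that the factor of three always holds for $L$, and that the loss from a step onwards is less than $(H-1)L$. The bound then follows by summing a geometric series. There is no classification of runs, there are no multipliers, and no outside result is used.

Several ingredients are not new. Lemma 1 is the classical harmonic bound [5,7], and its proof is the standard peeling argument, which appears in this form in [2, Lemma E.3]. The estimate (4) is essentially Lemma 5 of [6]. The weight thresholds in our Lemma 2, its estimate for weights between them, and the comparison of the packed weight with twice the remaining capacity in our Lemma 3 are adapted from the case analysis in [6]. Our contribution is the function $L$ and the two inequalities for it.

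Section 2 sets out the notation and the probabilistic model. Section 3 proves the bound for the total-value heuristic. Section 4 recovers the comparison with the density-ordered heuristic, and Section 5 closes with some remarks.

## 2. Notation and description of the heuristics

Item $i$ has weight $0<w_i\le1$, value $v_i>0$ and density $v_i/w_i$, and the knapsack has capacity $C_1=1$. A *packing* is a finite collection of units of the items. For any $c\ge0$, let $Z(c)$ be the largest value of a packing of weight at most $c$, and write $Z=Z(1)$.

Each heuristic continues as long as some item fits in the remaining capacity $C_j$. At step $j$ it chooses such an item, which we relabel as item $j$, and packs $n_j=\lfloor C_j/w_j\rfloor$ units of it. These units have weight $W_j=n_jw_j$ and value $V_j=n_jv_j$, and they leave capacity $C_{j+1}=C_j-W_j$. The total-value heuristic maximizes $V_j$, and the density-ordered heuristic maximizes $v_j/w_j$. Ties may be broken in any way. Since $C_{j+1}<w_j\le W_j$, we have

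$$C_j>2C_{j+1},\tag{1}$$

and item $j$ never fits again. The number $q$ of steps is therefore at most $n$. The heuristic obtains the value $G=V_1+\cdots+V_q$. Its performance ratio $G/Z$ is denoted by $r_{tv}$ or $r_d$, according to the heuristic.

Step $j$ is *greedy-optimal* if some optimal packing for capacity $C_j$ contains the $n_j$ chosen units. In that case $Z(C_j)=V_j+Z(C_{j+1})$. Consequently, if the first $s<q$ steps are greedy-optimal, then

$$Z-G\le Z(C_{s+1})-V_{s+1}.\tag{2}$$

If all $q$ steps are greedy-optimal, then $G=Z$, because $Z(C_{q+1})=0$. Step $n$, if reached, is always greedy-optimal, because only one item still fits.

For the average-case results, the $n$-item instance is random and $p\in[0,1]$.

**Condition P.** For each $j$, given that step $j$ is reached and that steps $1,\dots,j-1$ are greedy-optimal, step $j$ is greedy-optimal with probability at least $p$. (Nothing is required if the conditioning event has probability zero.)

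These conditional probabilities are the step probabilities that are multiplied together in [6]. No independence is assumed, and $q$ may be random.

## 3. Total-value greedy heuristic

For $c\ge0$, define

$$M(c)=\max_{1\le i\le n}\lfloor c/w_i\rfloor v_i,\qquad L(c)=\min\{M(c),\ M(2c)/3\}.$$

The function $M$ is nondecreasing and satisfies $M(3c)\ge3M(c)$. The choice made by the heuristic gives

$$V_j=M(C_j)\ge L(C_j).\tag{3}$$

We also note that, for a positive integer $k$,

$$w_i\le\frac ck\quad\Longrightarrow\quad v_i\le\frac{M(c)}k\quad\text{and}\quad\frac{v_i}{w_i}\le\Bigl(1+\frac1k\Bigr)\frac{M(c)}c.\tag{4}$$

Indeed, $m=\lfloor c/w_i\rfloor$ satisfies $m\ge k$, $\;v_i\le M(c)/m$ and $w_i>c/(m+1)$.

Let $H_k$ be the sum of the reciprocals of the sequence that starts at $k$ and in which each term $x$ is followed by $x(x+1)$. Thus $H_k=1/k+H_{k(k+1)}$, $\;H_1=H$ and $H_2=H-1$. Comparing $H$ with its first three terms and with $1+\frac12+\frac14+\cdots$ gives $5/3<H<2$.

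We begin with the harmonic bound.

**Lemma 1.** *If $M(c)>0$ and $k$ is a positive integer, then every packing of weight at most $c/k$ has value less than $H_kM(c)$.*

**Proof.** We use induction on the number of units, for all $k$ at once. Suppose some unit weighs more than $c/(k+1)$. By (4), it is worth at most $M(c)/k$. The other units together weigh less than $c/(k(k+1))$, so by induction they are worth less than $H_{k(k+1)}M(c)$. Adding these bounds gives the claim.

Otherwise (this includes the empty packing), (4) applies to every unit with $k+1$ in place of $k$. The value is then at most

$$\frac ck\Bigl(1+\frac1{k+1}\Bigr)\frac{M(c)}c=\Bigl(\frac1k+\frac1{k(k+1)}\Bigr)M(c)<H_kM(c).\qquad\square$$

Taking $k=1$ gives $Z(c)-M(c)<(H-1)M(c)$. The next lemma shows that $M$ can be replaced by $L$ on the right-hand side.

**Lemma 2.** *If $M(c)>0$, then $Z(c)-M(c)<(H-1)L(c)$.*

**Proof.** Rescale the weights so that $c=1$, and write $Z,M,L$ for $Z(1),M(1),L(1)$. Note that $0<L\le M$. Apply (4) with $(c,k)=(1,1)$ and with $(c,k)=(2,3)$. This shows that a unit of weight at most $2/3$ has density at most $\min\{2M,\,2M(2)/3\}=2L$.

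Consider a heaviest unit of an optimal packing, and let $w$ be its weight.

*Case 1: $w\le1/2$.* We have $Z\le2L$, and (4) with $k=2$ gives $Z\le3M/2$. Hence $Z-M\le Z/3\le2L/3$.

*Case 2: $w>2/3$.* This unit is worth at most $M$, and the others together weigh less than $1/3$. Hence $Z-M\le2L/3$.

Since $2/3<H-1$, the claim holds in both cases.

*Case 3: $1/2<w\le2/3$.* This unit fits once in capacity 1 and three times in capacity 2, so it is worth at most $L$. By Lemma 1 with $k=2$, the others are worth less than $(H-1)M$. Hence

$$Z-M<L-(2-H)M\le(H-1)L.\qquad\square$$

The following lemma compares consecutive steps, whether or not they are greedy-optimal.

**Lemma 3.** *$L(C_j)\ge3L(C_{j+1})$ for $1\le j\le q$.*

**Proof.** Let $x=\min\{W_j,\,2C_{j+1}\}$. Then $x\le C_j$ and $3x\le2W_j+2C_{j+1}=2C_j$. Therefore both $M(C_j)$ and $M(2C_j)/3$ are at least $M(x)$.

By (3) and (1), $M(W_j)\ge V_j=M(C_j)\ge M(2C_{j+1})$. So $M(x)\ge M(2C_{j+1})$ for either value of $x$, and

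$$L(C_j)\ge M(x)\ge M(2C_{j+1})\ge3L(C_{j+1}).\qquad\square$$

Lemmas 2 and 3 yield Theorem 6 of [6]. For $s\ge0$, put

$$a_s=1+3+\cdots+3^s,\qquad b_s=\frac{a_s}{a_s+H-1}=\frac{\sum_{i=1}^s3^{s-i+1}+1}{\sum_{i=1}^s3^{s-i+1}+\sum_{j=1}^\infty 1/h(j)}.$$

**Theorem 4.** *If $0\le s<q$ and the first $s$ steps of the total-value heuristic are greedy-optimal, then $r_{tv}>b_s$.*

**Proof.** Let $\lambda=L(C_{s+1})$, which is positive because step $s+1$ is reached. By (3) and Lemma 3, $V_j\ge3^{s+1-j}\lambda$ for $j\le s+1$. Thus $G\ge a_s\lambda$. By (2), (3) and Lemma 2, $Z-G<(H-1)\lambda$. It follows that $Z/G<1+(H-1)/a_s=1/b_s$. $\square$

Averaging gives the main result, Theorem 7 of [6].

**Theorem 5.** *If the total-value heuristic satisfies Condition P, then $E[r_{tv}]=1$ for $n=1$, and*

$$E[r_{tv}]\ge(1-p)\sum_{s=0}^{n-2}b_sp^s+p^{n-1}\qquad\text{for } n\ge2.$$

**Proof.** For $n=1$ the only step is greedy-optimal, so let $n\ge2$. If some step is not greedy-optimal, let $S$ be the number of steps before the first such step; then $S\le n-2$. Otherwise let $S=n-1$. Put $\beta_s=b_s$ for $s\le n-2$ and $\beta_{n-1}=1$. The sequence $\beta_s$ is nondecreasing, and $r_{tv}\ge\beta_S$ by Theorem 4.

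Let $1\le s\le n-1$. The conditioning event in Condition P for step $s$ contains $\{S=s-1\}$ and is contained in $\{S\ge s-1\}$. Hence $\Pr(S=s-1)\le(1-p)\Pr(S\ge s-1)$, and by induction $\Pr(S\ge s)\ge p^s$. Therefore

$$\begin{aligned}E[r_{tv}]\ge E[\beta_S]&=\beta_0+\sum_{s=1}^{n-1}(\beta_s-\beta_{s-1})\Pr(S\ge s)\\&\ge\beta_0+\sum_{s=1}^{n-1}(\beta_s-\beta_{s-1})p^s=(1-p)\sum_{s=0}^{n-2}b_sp^s+p^{n-1}.\qquad\square\end{aligned}$$

This completes the proof. For completeness, we also check that both bounds are tight as $n\to\infty$, using a variant of the instances in [6, Table 2]. They are shown, without normalizing the capacity, in Table 1.

**Table 1.** Instance $T(s,K)$ for $s\ge0$ and $K\ge1$. The capacity is $2^s-\varepsilon$, where $\varepsilon=1/h(K+1)$. Ties go to the item listed first.

| Item | Weight | Value |
|---|---|---|
| Large item $l=s,\dots,1$ | $2^{l-1}$ | $3^l$ |
| Small item $k=K,\dots,1$ | $1/(h(k)+1)$ | $1/h(k)$ |

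In capacity $2^m-\varepsilon$ with $1\le m\le s$, large item $l\le m$ has total value $(2^{m-l+1}-1)3^l\le3^m$. Each small item has total value at most $2^{m+1}-1\le3^m$. The heuristic thus takes one unit of large item $m$, leaving capacity $2^{m-1}-\varepsilon$. In capacity $1-\varepsilon$ every small item has total value 1, so the heuristic takes small item $K$ and stops. Hence $G=a_s$.

The first $s$ steps are greedy-optimal. Without large item $m$, all available densities in capacity $2^m-\varepsilon$ are at most $2(3/2)^{m-1}$, so the value is less than $4\cdot3^{m-1}\le a_m$. The heuristic itself obtains $a_m$ from that capacity.

Since $\sum_{k\le K}1/(h(k)+1)=1-\varepsilon$, one unit of every item fits. The last step is therefore not greedy-optimal when $K\ge2$, and

$$r_{tv}\le\frac{a_s}{a_s-1+\sum_{k\le K}1/h(k)}\longrightarrow b_s\qquad(K\to\infty).$$

Now draw $T(s,n-s)$ with probability $(1-p)p^s$ for $s\le n-2$, and $T(n-1,1)$ with probability $p^{n-1}$. Condition P holds. For fixed $p$, dominated convergence shows that $E[r_{tv}]$ exceeds the bound of Theorem 5 by an amount that tends to zero as $n\to\infty$.

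## 4. Density-ordered greedy heuristic

The same averaging gives the companion bound of [6] and the comparison between the two bounds.

**Theorem 6.** *If $n\ge2$ and the density-ordered heuristic satisfies Condition P, then*

$$E[r_d]\ge(1-p)\sum_{s=0}^{n-2}\bigl(1-2^{-s-1}\bigr)p^s+p^{n-1}.$$

*For the same $n$ and the same $p<1$, this bound is strictly smaller than the bound of Theorem 5.*

**Proof.** Suppose the first $s<q$ steps are greedy-optimal, and let $d$ be the density of item $s+1$. The items chosen earlier have density at least $d$, so $G\ge d(1-C_{s+2})$. Also $Z(C_{s+1})\le dC_{s+1}$, so (2) gives $Z-G\le dC_{s+2}$. By (1),

$$r_d\ge1-C_{s+2}>1-2^{-s-1}.$$

The proof of Theorem 5 now applies with $1-2^{-s-1}$ in place of $b_s$. The comparison follows from

$$1-b_s=\frac{H-1}{a_s+H-1}<\frac1{a_s+1}\le2^{-s-1}.\qquad\square$$

## 5. Conclusion

The average performance bound for the total-value heuristic reduces to the inequalities

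$$V_j\ge L(C_j)\ge3L(C_{j+1}),\qquad Z(C_j)-V_j<(H-1)L(C_j).$$

They hold at every step of every run. Greedy-optimality is used only in (2), and probability only in the final summation.

Two questions raised in [6] are not addressed here. One is how the bound improves when every item fits at least $k$ times. The other is the average performance of the better of the two heuristics. It would be interesting to know whether a suitable analogue of $L$ answers either question.
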